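\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\floatname{algorithm}{Procedure}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathsf C}
\newcommand{\FR}{\mathsf F}
\newcommand{\NR}{\mathsf S}
\newcommand{\R}{\mathsf R}
\newcommand{\QP}{\mathsf{MaxQP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\fun}{\mathrm{fun}}
\newcommand{\org}{\mathrm{org}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fr}{\mathrm{fr}}

\begin{document}

\title{Approximate Solutions of Attribute Decomposition Games: Conflict versus Enhancement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The decomposition game of Liu and Wei groups the requirements of a software system into design elements. In a solution, no two coalitions gain by merging and no part of a coalition gains by leaving. The known polynomial-time algorithm guards only against parts of bounded size. We ask: {\em How cohesive a decomposition can be computed efficiently when parts of every size may leave?} Call a decomposition a {\em $c$-solution} if no merge is profitable and no part of a coalition reaches $c$ times the utility of that coalition. The answer depends on the tradeoff matrix between quality attributes, which we take to be fixed. If attributes may conflict but never enhance each other, we find an $O(\log n)$-solution for $n$ requirements in randomised polynomial time. The best achievable factor is then that of quadratic programming over the Boolean cube, up to a constant and a polynomial change of size. If one attribute enhances another, then finding an $n^{1/5}$-solution is NP-hard, provided that the effect is one-way or the penalty for irrelevance is small. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a matrix admits a logarithmic factor for all values of the model's constants exactly when it has no positive entry.
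\end{abstract}

\section{Introduction}
An equilibrium can guide a design decision only if it can be found. In this paper we study this issue for the {\em decomposition game}, which Liu and Wei \cite{LW} proposed in order to automate the main step of attribute driven software design. The players are software requirements and the coalitions are design elements. The utility of a coalition reflects how relevant its members are to each other, and how their quality attributes conflict or enhance each other. A decomposition is a {\em solution} if it is {\em expansion-free} (no two coalitions profit from merging) and {\em cohesive} (each coalition is better than all of its parts).

Liu and Wei show that solutions exist, and that it is NP-hard to decide whether some solution contains a coalition of a given utility. They then relax cohesion to {\em $k$-cohesion}, which only considers parts with at most $k$ members, and obtain a polynomial-time algorithm for each fixed $k$. This relaxation gives little control over large parts: a $k$-cohesive coalition of $n$ requirements may contain a part that is $\Omega(n^2/k^2)$ times better (Example~\ref{ex:k}). The question behind their work thus remains: {\em How close to a rational decomposition can an efficient algorithm get?} Our answer draws on two lines of research.

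\paragraph{(1). Approximate stability.} Instead of limiting the size of a deviating group, one may require that the group improve its payoff by a given factor \cite{FMM,CKO}. We relax cohesion in this way, for groups of all sizes, and keep expansion-freedom exact. With factor $c$ we call the result a {\em $c$-solution}.

\paragraph{(2). Quadratic programming.} The problem $\QP$ asks to maximise a quadratic form with zero diagonal over $\{-1,1\}^N$. It has an $O(\log N)$-approximation algorithm \cite{CW}. This algorithm yields welfare guarantees in graph games whose total weight is non-negative, although welfare is hard to approximate in general \cite{BCMSZ}. We make no assumption on the total weight. We use the fact that a coalition built by profitable merges always has non-negative utility.

\paragraph*{\bf Our contribution.} Fix a tradeoff matrix $T$ on $m$ quality attributes, and fix the constants of the model. These include the weight $\gamma>0$ of design constraints and the penalty $\lambda<0$ for irrelevance.
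\begin{enumerate}
\item If $T$ has no positive entry, then an $O(m^2\log n)$-solution can be found in randomised polynomial time. Any approximation algorithm for $\QP$ can serve as the subroutine (Thm.~\ref{thm:alg}). The main difficulty is to bound the number of rounds, since both merging and leaving may lower the total utility.
\item Conversely, an algorithm for $c(n)$-solutions approximates $\QP$ within $O(c(N^{O(1)}))$, even if it only handles functional requirements (Thm.~\ref{thm:qp}). So without enhancement the two problems are equally approximable. In particular, some power of $\log n$ is unavoidable unless NP has quasi-polynomial algorithms.
\item If $T_{ij}=1$ for some $i,j$, then finding an $n^{1/5}$-solution is NP-hard, provided that $T_{ji}=0$ or $|\lambda|\le\gamma/15$ (Thm.~\ref{thm:hard}). This covers the six-attribute matrix in \cite{LW} for all values of the constants.
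\end{enumerate}
Together these results give a dichotomy on tradeoff matrices (Cor.~\ref{cor:dich}). Conflicts between attributes, which motivated the model, cost only a constant factor. A single enhancement can cost a polynomial factor. The lower bounds apply to finding {\em any} approximate solution, with no demand on its utility. They also hold within the original model: every relevance in our constructions arises from explicit design constraints.

\paragraph*{\bf Paper organisation.} Section~\ref{sec:game} recalls the game and defines approximate solutions. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:qp} the converse reduction. Section~\ref{sec:hard} treats enhancement. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:concl} lists open questions.

\section{Decomposition Games}\label{sec:game}
\subsection{Relevance and Utility}
We restate the model of \cite{LW} in compact form.

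\begin{definition}[Attribute primitive]
An {\em attribute primitive} $\A$ consists of a set $\FR$ of {\em functional requirements} with a dependency order $\preceq$, a set $\NR$ of {\em scenarios} with an equivalence relation $\approx$, a derivation relation ${\hookrightarrow}\subseteq\NR\times\FR$, and a family $\C$ of subsets of $\R=\FR\cup\NR$, called {\em constraints}. The classes of $\approx$ are the {\em general scenarios}.
\end{definition}
We write $n=|\R|$. The constraints are listed explicitly in the input. Let $\con(r)$ be the set of constraints that contain $r$. For $r\in\FR$ put $\fun(r)=\{s\mid r\preceq s\}$ and $\org(r)=\{s\mid s\hookrightarrow r\}$. For $r\in\NR$ put $\fun(r)=\{s\mid r\hookrightarrow s\}$ and $\org(r)=\varnothing$. The Jaccard index is $J(X,Y)=|X\cap Y|/|X\cup Y|$, with $J(\varnothing,\varnothing)=0$. The {\em constants} of the model are fixed rationals $\alpha,\beta,\gamma>0$ with sum $1$, and a fixed rational $\lambda<0$.

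\begin{definition}[Relevance]
For distinct $r,s\in\R$, the {\em relevance} $\sigma(r,s)$ is
\[
\alpha J(\org(r),\org(s))+\beta J(\fun(r),\fun(s))+\gamma J(\con(r),\con(s))
\]
if this number is positive or $r\approx s$. Otherwise $r,s$ are {\em irrelevant} and $\sigma(r,s)=\lambda$.
\end{definition}
We put $\sigma(r,r)=0$ and $\sigma(U,U')=\sum_{r\in U,s\in U'}\sigma(r,s)$, and write $\rho(r,D)$ for $\sigma(\{r\},D)$.

Each general scenario captures one of $m\ge1$ {\em quality attributes}, and several may capture the same one. The {\em tradeoff matrix} $T\in\{-1,0,1\}^{m\times m}$ has zero diagonal. An entry $1$ is an {\em enhancement} and an entry $-1$ is a {\em conflict}.

\begin{definition}[Utility]
Let $r,s\in D\subseteq\R$ be scenarios with attributes $i,j$. The {\em effect} $\eff(r,s,D)$ is $\rho(r,D)$, $0$ or $-|\rho(r,D)|$ when $T_{ij}$ is $1$, $0$ or $-1$, respectively. Let $Q(D)$ be the sum of $\sigma(r,s)$ over the unordered pairs in $D$ that contain a functional requirement. The {\em utility} of the coalition $D$ is
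\[
\nu(D)=Q(D)+\sum_{(r,s)\in(D\cap\NR)^2}\eff(r,s,D).
\]
\end{definition}

\subsection{Solution Concept}
A {\em decomposition} $\vec D$ is a partition of $\R$ into non-empty coalitions.

\begin{definition}[$c$-solution]
Let $c\ge1$.
\begin{enumerate}
\item A coalition $D$ is {\em cohesive within factor $c$} if $\nu(C)<c\,\nu(D)$ for every non-empty $C\subsetneq D$.
\item $\vec D$ is {\em expansion-free} if $\nu(D\cup D')\le\max\{\nu(D),\nu(D')\}$ for all $D,D'\in\vec D$.
\end{enumerate}
A {\em $c$-solution} is an expansion-free decomposition whose coalitions are all cohesive within factor $c$.
\end{definition}
Singletons have utility $0$. Thus every coalition of a $c$-solution is a singleton or has positive utility.

The $1$-solutions are the solutions of \cite{LW}.\footnote{The definition of expansion-freedom in \cite{LW} displays a strict inequality, but the algorithm there and its analysis use the weak one. We follow the latter. With the strict one, a game consisting of two equivalent scenarios would have no solution.} One is obtained by repeatedly removing a minimal non-empty coalition of maximum utility, so $c$-solutions always exist. A {\em $k$-cohesive solution} \cite{LW} is defined like a $1$-solution, except that only parts $C$ with $|C|\le k$ are considered.

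\begin{example}\label{ex:k}
Let $\lambda=-\gamma$. Take only functional requirements, with no dependencies, and two constraints $X,Y$ that partition $\R$. Relevance is $\gamma$ inside $X$ and inside $Y$, and $-\gamma$ across. Hence $\nu(\R)=\gamma\big((|X|-|Y|)^2-n\big)/2$. For a large integer $j$, choose $|X|-|Y|=j$ and $n=j^2-2k^2$. Then $\nu(\R)=\gamma k^2$, so $(\R)$ is a $k$-cohesive solution. Yet $\nu(X)=\Theta(n^2)$.
\end{example}

\subsection{Quadratic Programming}
An instance of $\QP$ is a rational symmetric $N\times N$ matrix $B$ with zero diagonal. A {\em $\Gamma(N)$-approximation algorithm} finds $y\in\{-1,1\}^N$ with $y^\top By\ge\OPT/\Gamma(N)$, where $\OPT\ge0$ is the maximum. Approximation factors are assumed to be non-decreasing and at least $1$. We use two known results.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(a)] {\rm\cite{CW}} $\QP$ has a randomised polynomial-time $O(\log N)$-approximation algorithm.
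\item[(b)] {\rm\cite{ABHKS}} For some $\zeta>0$, $\QP$ has no polynomial-time $O(\log^\zeta N)$-approximation algorithm, unless every problem in NP can be solved in quasi-polynomial time.
\end{enumerate}
\end{theorem}
Randomised algorithms are understood to succeed with high probability.

We also use {\em rounding}. A multilinear polynomial is affine in each variable. So from any point of a box we can move to a vertex, one coordinate at a time, without lowering its value.

\section{Solving Games without Enhancement}\label{sec:alg}
In this section $T$ has no positive entry. Then $\nu\le Q$, with equality on every coalition whose scenarios all have the same attribute.

\begin{lemma}\label{lem:thin}
Given $U\subseteq\R$, one can find in polynomial time $U'\subseteq U$ with $\nu(U')\ge Q(U)/m^2$.
\end{lemma}
\begin{proof}
Choose an attribute uniformly at random and keep the scenarios of $U$ that have it. Keep each functional requirement of $U$ independently with probability $1/m$. Every pair counted in $Q(U)$ survives with probability exactly $1/m^2$, and $\nu=Q$ on the surviving set. So its expected utility is $Q(U)/m^2$. To find $U'$, try each attribute and apply rounding to the functional requirements. \qed
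\end{proof}

Fix an integer $k\ge2$ and a $\Gamma$-approximation algorithm for $\QP$. The next lemma finds a part of a coalition that is good in three senses. The first will give cohesion, and the other two will bound the running time.

\begin{lemma}\label{lem:bind}
Given a coalition $D$ with $\nu(D)\ge0$ and a partition $B_1,\dots,B_\ell$ of $D$, one can find in polynomial time, with one call to the $\QP$ algorithm, a set $C\subseteq D$ such that
\begin{enumerate}
\item[(i)] $\nu(U)\le m^2\,\Gamma(n+1)\,\nu(C)$ for all $U\subseteq D$;
\item[(ii)] $\sum_i\nu(B_i)\le4m^2\,\nu(C)$;
\item[(iii)] $\nu(U)\le\nu(C)$ for all $U\subseteq D$ with $|U|\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to meet each condition separately and return the best of the three sets. Note that $Q(D)\ge\nu(D)\ge0$.

(i) Take signs $y_0$ and $y_r$ for $r\in D$, and let $U_y=\{r\in D\mid y_r=y_0\}$. Then $Q(U_y)=Q(D)/4+W(y)$, where
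\[
W(y)=\frac14\sum\sigma(r,s)\,(y_0y_r+y_0y_s+y_ry_s)
\]
and the sum is over the pairs counted in $Q(D)$. Run the $\QP$ algorithm on $W$. As $Q(D)\ge0$, its output satisfies $Q(U_y)\ge\max_{U\subseteq D}Q(U)/\Gamma(n+1)$. Apply Lemma~\ref{lem:thin} to $U_y$.

(ii) Include each $B_i$ independently with probability $1/2$. The expected value of $Q$ on the union is
\[
\frac12\sum_iQ(B_i)+\frac14\Big(Q(D)-\sum_iQ(B_i)\Big)\ \ge\ \frac14\sum_i\nu(B_i).
\]
Rounding finds a union that is at least this good. Apply Lemma~\ref{lem:thin} to it.

(iii) Try all subsets of size at most $k$. \qed
\end{proof}

Procedure~\ref{prc:main} keeps two decompositions. The {\em blocks} in $\vec P$ record the progress made so far. The coalitions in $\vec D$ are tentative unions of blocks. They are rebuilt in every round, so a merge alone never destroys a block.

\begin{algorithm}
\caption{$\mathsf{ApproxDG}(\A,\varepsilon)$}\label{prc:main}
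\begin{algorithmic}[1]
\State $\vec P\gets$ the decomposition of $\R$ into singletons
\Loop
 \State $\vec D\gets\vec P$
 \While{some $D,D'\in\vec D$ have $\nu(D\cup D')>\max\{\nu(D),\nu(D')\}$}
  \State replace $D,D'$ by $D\cup D'$ in $\vec D$
 \EndWhile
 \For{$D\in\vec D$ with $|D|\ge2$}
  \State $C_D\gets$ the set of Lemma~\ref{lem:bind} for $D$ and the blocks of $\vec P$ inside $D$
 \EndFor
 \If{$\nu(C_D)<(1+\varepsilon)\nu(D)$ for all these $D$}
  \State {\bf return} $\vec D$
 \EndIf
 \State choose one of these $D$ with $\nu(C_D)\ge(1+\varepsilon)\nu(D)$
 \State in $\vec P$, replace the blocks inside $D$ by $C_D$ and the singletons of $D\setminus C_D$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix a matrix $T$ with no positive entry and a rational $\varepsilon>0$. Given a polynomial-time $\Gamma$-approximation algorithm for $\QP$, $\mathsf{ApproxDG}(\A,\varepsilon)$ computes a $c$-solution with $c=(1+\varepsilon)m^2\,\Gamma(n+1)$ in polynomial time. In particular, an $O(m^2\log n)$-solution can be found in randomised polynomial time.
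\end{theorem}
\begin{proof}
We maintain the invariant that each block is a singleton or has positive utility. A merge produces a coalition that is better than both of its parts. So every $D\in\vec D$ satisfies
\begin{equation}\label{eq:block}
\nu(D)\ge\nu(B)\ge0\quad\text{for each block }B\subseteq D,
\end{equation}
and $\nu(D)>0$ if $|D|\ge2$. Hence Lemma~\ref{lem:bind} applies, and each new block $C_D$ has positive utility.

The output is expansion-free by the {\bf while}-loop. By (i) and the stopping rule, each of its coalitions is cohesive within factor $c$.

It remains to count the rounds. Fix an integer $p$ with $(1+\varepsilon)^{p-1}\ge8m^2$, and consider the potential
\[
\Phi=\sum_{B\in\vec P}\nu(B)^p.
\]
Since $\sigma\le1$, we have $0\le\Phi\le n^{2p}$. Suppose that a round replaces the blocks inside $D$, and let $C=C_D$. By \eqref{eq:block} and (ii),
\[
\sum_{B\subseteq D}\nu(B)^p\le\nu(D)^{p-1}\sum_{B\subseteq D}\nu(B)\le\Big(\frac{\nu(C)}{1+\varepsilon}\Big)^{p-1}4m^2\nu(C)\le\frac{\nu(C)^p}2 .
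\]
So $\Phi$ grows by at least $\nu(C)^p/2$.

As $Q(D)>0$, some pair counted in $Q(D)$ has positive relevance, and this relevance is the utility of the pair. Every positive relevance is at least $\mu=\min\{\alpha,\beta,\gamma\}/(n+|\C|)$. Thus $\nu(C)\ge\mu$ by (iii). There are therefore at most $2(n^2/\mu)^p+1$ rounds, each with fewer than $n$ merges. The last claim follows from Theorem~\ref{thm:known}(a). \qed
\end{proof}

\paragraph*{\textit{Remark.}} By (iii), parts with at most $k$ members gain less than a factor $1+\varepsilon$, so the output is also nearly $k$-cohesive. If $T$ is part of the input, then taking $1+\varepsilon=8m^2$ and $p=2$ gives an $O(m^4\log n)$-solution in randomised polynomial time. With $m=1$, the proof applies to every game in which utility is the weight of an induced subgraph of a signed graph. The running time then depends polynomially on the ratio of the largest to the smallest positive weight.

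\section{The Best Achievable Factor}\label{sec:qp}
We now show that the use of $\QP$ is necessary. Relevances cannot be chosen freely: the positive ones are Jaccard indices and the negative ones all equal $\lambda$. Our first step shows that they can nevertheless imitate any quadratic form.

\begin{lemma}\label{lem:form}
Let $H$ be a rational symmetric $\ell\times\ell$ matrix with entries in $[-1,1]$, and let $0<\delta<1$. In time polynomial in the size of $H$ and in $1/\delta$, one can construct a number $\Lambda>0$ and an attribute primitive with the following properties. It has $(\ell/\delta)^{O(1)}$ requirements, up to a constant factor, and all are functional. They are divided into classes $V_1,\dots,V_\ell$ of the same even size. Writing $x(U)=(|U\cap V_a|/|V_a|)_{a\le\ell}$, we have
\[
\big|\sigma(U,U')/\Lambda-x(U)^\top Hx(U')\big|\le\delta\qquad\text{for all }U,U'\subseteq\R .
\]
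\end{lemma}
\begin{proof}
Implicit constants depend only on $\gamma$ and $\lambda$. Let $k$ be a large multiple of $2\ell$, and let $q$ be a prime with $k^2\le q\le2k^2$. Put $\R=[k]\times\mathbb F_q^4$, so that $n=kq^4$. There are no dependencies. Each class consists of $k/\ell$ of the {\em layers} $\{i\}\times\mathbb F_q^4$. Let $h_{ij}$ be the entry of $H$ for the classes of layers $i$ and $j$, and put
\[
d_{ij}=\Big\lfloor\frac{\gamma q(1-h_{ij})}{2k|\lambda|}\Big\rfloor,\qquad d=\max_{i,j}d_{ij}=O(q/k).
\]
For large $k$ we have $d<q$. Let $e_t=(1,t,t^2,t^3)$ for $1\le t\le d$. Call $(i,p)$ and $(j,p')$ {\em opposed} if $p-p'$ is a non-zero multiple of some $e_t$ with $t\le d_{ij}$. Call a three-dimensional subspace of $\mathbb F_q^4$ {\em good} if it contains none of $e_1,\dots,e_d$. The constraints are
\begin{itemize}
\item all pairs of requirements that are not opposed;
\item all sets $[k]\times X$, where $X$ is a translate of a good subspace.
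\end{itemize}
Opposed pairs share no constraint and have relevance $\lambda$. Any other pair $r\ne s$ has relevance $\gamma J(\con(r),\con(s))$.

{\em Positive relevances.} Fix $r=(i,p)$. It is opposed to at most $kdq=O(q^2)$ requirements, and it lies in $O(q^3)$ constraints of the second kind. So $|\con(r)|=n+O(q^3)$.

Call $s=(j,p')$ {\em generic} if $p-p'$ is neither zero nor a multiple of any of $e_1,\dots,e_d$. In this case $q^2+q+1$ three-dimensional subspaces contain $p-p'$, and at most $d(q+1)$ of them are not good. Hence $r$ and $s$ share $q^2(1+O(1/k))$ constraints, and
\[
\sigma(r,s)=\tau\,(1+O(1/k)),\qquad\text{where }\tau=\frac{\gamma q^2}{2n}.
\]
There are $O(q^2)$ non-generic $s$. Those not opposed to $r$ have relevance $O(q^3/n)$ to it, which is $O(q/k)$ in total. Since $n\tau=O(q^2)$, we obtain
\[
\sum_{s\in\R}\big|\sigma(r,s)-\tau-\lambda\cdot[r,s\text{ opposed}]\big|=O(q^2/k),
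\]
where a bracketed statement denotes its truth value. Let $\mathrm{op}(U,U')$ count the opposed pairs in $U\times U'$. Summing over $r\in U$ gives
\begin{equation}\label{eq:op}
\sigma(U,U')=\tau|U||U'|+\lambda\,\mathrm{op}(U,U')+O(q^6).
\end{equation}

{\em Opposed pairs.} Between layers $i$ and $j$, opposition is given by a Cayley graph on $\mathbb F_q^4$ of degree $d_{ij}(q-1)$. Its eigenvalue at the character indexed by $u\ne0$ is
\[
q\cdot|\{t\le d_{ij}\mid u\cdot e_t=0\}|-d_{ij}.
\]
This is at most $3q$ in absolute value, because $u\cdot e_t$ is a non-zero polynomial of degree at most $3$ in $t$. Let $\xi_i,\xi'_i$ be the densities of $U,U'$ in layer $i$. By the expander mixing lemma, layers $i,j$ contribute $d_{ij}(q-1)q^4\xi_i\xi'_j$ to $\mathrm{op}(U,U')$, up to an error of $3q^5$. Moreover,
\[
\tau q^8+\lambda d_{ij}(q-1)q^4=\frac{\gamma q^6}{2k}h_{ij}+O(q^5).
\]
As $k^2\le q$, equation \eqref{eq:op} becomes
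\[
\sigma(U,U')=\frac{\gamma q^6}{2k}\sum_{i,j}h_{ij}\xi_i\xi'_j+O(q^6)=\Lambda\,x(U)^\top Hx(U')+O(q^6),
\]
where $\Lambda=\gamma kq^6/(2\ell^2)$. The error divided by $\Lambda$ is $O(\ell^2/k)$, so a suitable $k=O(\ell^2/\delta)$ suffices. \qed
\end{proof}

\begin{theorem}\label{thm:qp}
Suppose that a polynomial-time algorithm finds a $c(n)$-solution whenever all requirements are functional. Then $\QP$ has a polynomial-time $272\,c(N^{O(1)})$-approximation algorithm, which is randomised only if the given one is.
\end{theorem}
\begin{proof}
Let $B\ne0$ be an instance, scaled so that $\max|B_{ij}|=1$. Then $N\ge2$ and $\OPT\le N^2$. By setting two suitable coordinates to $\pm1$ and the others to $0$, and then rounding, we find a sign vector of value at least $1$. For any integer $1\le\theta\le2N^2$ we show how to do one of the following:
\begin{enumerate}
\item[(1)] find a sign vector of value at least $\theta$;
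\item[(2)] conclude that $\OPT\le136\,c\,\theta$, where $c=c(N^{O(1)})$.
\end{enumerate}
This suffices. Try $\theta=1,2,4,\dots$ until (2) first occurs. By then we hold a vector of value at least $\theta/2$.

For a vector $x$ with coordinates $x_i^+,x_i^-$ ($i\le N$), put
\[
y_i=x_i^+-x_i^-,\qquad s_i=\frac{x_i^++x_i^-}2,\qquad z=\frac1N\sum_is_i .
\]
Let $\eta=1/(2N^2)$ and $M=2N^2/\eta^2$. Let $G$ be the symmetric bilinear form with
\[
G(x,x)=y^\top By+32\,\theta z^2-M\sum_i(s_i-z)^2 .
\]
Its coefficients are polynomially bounded. After rescaling, Lemma~\ref{lem:form} gives a primitive with $2N$ classes and $N^{O(1)}$ requirements such that
\[
|\sigma(U,U')/\Lambda-G(x(U),x(U'))|\le\eta
\]
for all $U,U'$. In this primitive $\nu(U)=\sigma(U,U)/2$, and the value of $z$ at $x(U)$ is the density $|U|/n$. Compute a $c$-solution $\vec D$.

{\em Case 1: every coalition has density at most $1-\eta$.} Some union $U$ of coalitions has density $z\in[\eta,1/2]$. Indeed, if a coalition has density at least $\eta$, take it or its complement. Otherwise add coalitions until the density first reaches $\eta$.

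For distinct $D,D'\in\vec D$, expansion-freedom gives $\sigma(D,D')\le-\min\{\nu(D),\nu(D')\}\le0$. Hence $\sigma(U,\R\setminus U)\le0$. With $x=x(U)$, this yields
\[
G(x,\mathbf 1-x)=-y^\top By+32\,\theta z(1-z)+M\sum_i(s_i-z)^2\le\eta .
\]
As $y^\top By\le N^2$, we get $|s_i-z|\le\eta$, and so $|y_i|\le2s_i\le4z$. We also get $y^\top By\ge16\theta z-\eta\ge8\theta z$. Thus $y/(4z)$ lies in $[-1,1]^N$ and has value at least $\theta/(2z)\ge\theta$. Rounding gives (1).

{\em Case 2: some coalition $D$ has density above $1-\eta$.} Then $D$ has density above $1-1/N\ge1/2$ in every class. So $|y_i|\le1/N$ at $x(D)$, and
\[
2\nu(D)/\Lambda\le1+32\theta+\eta\le34\theta .
\]
Let $y^*$ be an optimal sign vector. Form $C\subsetneq D$ by taking, for each $i$, exactly half of the class with index $i$ and sign $y_i^*$. At $x(C)$ we have $y=y^*/2$ and $s_i=z=1/4$. So $2\nu(C)/\Lambda\ge\OPT/4+2\theta-\eta\ge\OPT/4$. Now $\nu(C)<c\,\nu(D)$ gives (2). \qed
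\end{proof}

Combining this with Theorem~\ref{thm:known}(b) gives the following.

\begin{corollary}
There is $\zeta>0$ such that, for every $T$ and all values of the constants, no polynomial-time algorithm finds an $O(\log^\zeta n)$-solution, unless every problem in NP can be solved in quasi-polynomial time.
\end{corollary}

\section{Games with Enhancement}\label{sec:hard}
Section~\ref{sec:alg} relied on $Q$ being a quadratic form without linear terms. An enhancement breaks this structure. A single enhanced scenario can switch on a quadratic function of the other scenarios, and this function has linear terms.

\begin{theorem}\label{thm:hard}
Suppose that $T_{ij}=1$, and that (a) $|\lambda|\le\gamma/15$ or (b) $T_{ji}=0$. Then finding an $n^{1/5}$-solution is NP-hard. This holds even with one functional requirement and four general scenarios, three of attribute $i$ and one of attribute $j$.
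\end{theorem}

\begin{corollary}[Dichotomy]\label{cor:dich}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For a fixed tradeoff matrix $T$, the following are equivalent.
\begin{enumerate}
\item $T$ has no positive entry.
\item For all values of the constants, an $O(\log n)$-solution can be found in randomised polynomial time.
\item For all values of the constants, an $n^{1/5}$-solution can be found in randomised polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:alg} gives $1\Rightarrow2$. For $2\Rightarrow3$, solve the games with boundedly many requirements exactly. Theorem~\ref{thm:hard}(a) gives $3\Rightarrow1$. \qed
\end{proof}

\begin{example}
In the six-attribute matrix of \cite{LW}, modifiability enhances availability, while availability has no effect on modifiability. So Theorem~\ref{thm:hard}(b) applies. The submatrix on performance, modifiability, security and usability contains only conflicts. So Theorem~\ref{thm:alg} applies to systems with these four attributes.
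\end{example}

Both parts of Theorem~\ref{thm:hard} are proved by reduction from the NP-complete maximum cut problem \cite{GJS}. An instance is a simple graph $([N],E)$ and a threshold $K\in\mathbb Z+\frac12$. It is a {\em yes-instance} if some cut has more than $K$ edges. We may assume that $|E|/2<K<|E|$ and that $N$ is large. Asymptotic notation refers to $N\to\infty$.

\subsection{A Family of Attribute Primitives}
Our primitives have no dependencies and no derivations. Their requirements are
\begin{itemize}
\item a set $A$ of $t$ scenarios of attribute $i$, some of which are matched as {\em partners};
\item further scenarios of attribute $i$, called {\em tags}, which serve to make constraints distinct;
\item one scenario $b$ of attribute $j$, and one functional requirement $h$.
\end{itemize}
The set $A$ is split into two general scenarios so that partners are separated. The tags form a third general scenario and $b$ a fourth. A pair in $A$ is {\em free} if it is not a pair of partners. For $X\subseteq A$, let $\pa(X)$ and $\fr(X)$ count the partner pairs and the free pairs inside $X$.

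Let $\psi(x)$ be $x$, $0$ or $-|x|$ when $T_{ji}$ is $1$, $0$ or $-1$, respectively. With $D^-=D\setminus\{b,h\}$, the utility is
\begin{equation}\label{eq:nu}
\nu(D)=[h\in D]\,\rho(h,D)+[b\in D]\Big(\sum_{a\in D^-}\rho(a,D)+|D^-|\,\psi(\rho(b,D))\Big).
\end{equation}

We first show how to prescribe the relevances inside $A$. Let $\varphi(x)=2x/(1+x)$. This function is increasing and $2$-Lipschitz for $x\ge0$. Its inverse $x/(2-x)$ is $2$-Lipschitz on $[0,1]$.

\begin{lemma}\label{lem:tags}
Suppose we are given rational targets $s(a,a')>0$ for the free pairs, and rationals $\omega\ge0$ and $\pi_a\in[0,1]$, such that
\[
\Delta(a,a'):=\varphi(s(a,a')/\gamma)-\omega\pi_a\pi_{a'}\ge0,\qquad 2\omega+\sum_{a'}\Delta(a,a')\le0.9 .
\]
The first condition is for all free pairs. The second is for all $a\in A$, with the sum over the free pairs containing $a$. Let $M\ge10^6t^3$ be an integer. In time polynomial in $M$ and the size of the data, one can construct at most $tM$ tags and a family of constraints such that:
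\begin{itemize}
\item each $a\in A$ lies in exactly $M$ constraints, and each tag in exactly one;
\item no constraint contains $b$, $h$, two partners or two tags;
\item each free pair shares a constraint and satisfies $|\sigma(a,a')-s(a,a')|\le2/M$.
\end{itemize}
\end{lemma}
\begin{proof}
We build a list of subsets of $A$, with repetitions, starting from the standard pairwise independent family. Take a prime $p\in[100t,200t]$. Give each $a$ a label $l_a\in\mathbb F_p$ so that two labels agree exactly for partners. Choose $P_a\subseteq\mathbb F_p$ of size $\lfloor\pi_ap/2\rfloor$, with disjoint sets for partners. For each $(\xi,\xi')\in\mathbb F_p^2$, list the set $\{a\mid\xi l_a+\xi'\in P_a\}$ exactly $\mu=\lfloor4\omega M/p^2\rfloor$ times, unless it is empty.

No listed set contains two partners, and each $a$ occurs $\mu p|P_a|\le2\omega M$ times. A free pair occurs $\mu|P_a||P_{a'}|$ times. As $\omega<1/2$, this number lies between $\omega\pi_a\pi_{a'}M-2M/p-p^2$ and $\omega\pi_a\pi_{a'}M$.

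Add copies of each free pair until it is contained in exactly $I_{aa'}=\lceil M\varphi(s(a,a')/\gamma)\rceil$ listed sets. Each $a$ now occurs at most
\[
0.9M+t\,(2M/p+p^2+1)\le M
\]
times. Add copies of $\{a\}$ until it occurs exactly $M$ times. Finally, add a new tag to each listed set, and take the resulting sets as the constraints. A free pair has relevance $\gamma I_{aa'}/(2M-I_{aa'})=\gamma\varphi^{-1}(I_{aa'}/M)$, which is within $2/M$ of its target. \qed
\end{proof}

In each reduction we apply Lemma~\ref{lem:tags} and then add some constraints that contain $h$ or $b$. These contain no tag and no two partners. So partners remain irrelevant to each other, and tags remain irrelevant to $b$ and $h$. The positive relevances of a tag sum to at most $t/M$. The following condition will hold in both reductions.
\begin{quote}
$(*)$ $\sigma(h,a)>0$ for all $a\in A$. For each of $b$, $h$ and the tags, its positive relevances sum to at most $|\lambda|/4$.
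\end{quote}

\begin{lemma}\label{lem:struct}
Assume $(*)$.
\begin{enumerate}
\item[(i)] Adding a tag to a coalition containing $b$ lowers its utility by at least $|\lambda|/2$.
\item[(ii)] In a $c$-solution, every coalition that avoids $b$ and $h$ is a singleton. If the coalition $D$ of $b$ avoids $h$, then the coalition of $h$ is $\{h\}\cup(A\setminus D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Consider the terms of \eqref{eq:nu}. The first does not increase. The sum over $D^-$ changes by at most $\lambda+2\cdot|\lambda|/4$. Let $u=\rho(b,D)\le|\lambda|/4$. Then $\psi(u+\lambda)\le\min\{0,\psi(u)\}$, so the last term does not increase.

(ii) A coalition that avoids $b$ and $h$ has utility $0$, so it is a singleton. A coalition with $h$ and a tag but without $b$ has negative utility. Finally, if $h\notin D$, then any singleton coalition $\{a\}\subseteq A$ would merge profitably with the coalition of $h$. \qed
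\end{proof}

\subsection{Small Penalty}
We design a game in which the coalition of $b$ gains a tiny amount at each step as it absorbs $A$ in a suitable order. It can stop early only by exhibiting a large cut.

Let $A$ consist of the $t=5N+2$ scenarios
\[
z_0,\dots,z_N,\qquad x_1,\dots,x_N,\qquad w,\qquad u_1,\dots,u_{2N},\qquad x'_1,\dots,x'_N,
\]
where $x_v$ and $x'_v$ are partners. Consider the partial order generated by $z_{v-1}<z_v<x_v<w$ and $w<u_l<x'_v$, for all $v,l$. An {\em ideal} is a downward closed subset of $A$. Every non-empty ideal contains $z_0$.

Given $X\subseteq A$, we identify each scenario with its $0/1$ indicator in $X$ and put $\eta=\frac1{2N}\sum_lu_l$. Below, $v$ ranges over $[N]$, and $(v,v')$ over the $2|E|$ ordered pairs of adjacent vertices. Define
\begin{align*}
f_0={}&-\sum_vz_v(1-z_{v-1})-\sum_vx_v(1-z_v)-\frac wN\sum_v(1-x_v)\\
&-2\eta\sum_v(1-x_v)(1-x'_v)-(1-\eta)\sum_vx'_v(1+2x_v),\\
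f_1={}&\eta\Big((2|E|-K)z_0+Kw-\sum_{(v,v')}(x_v+x'_{v'})\Big)+\sum_{(v,v')}x_vx'_{v'} .
\end{align*}
Let $f=f_0+\vartheta f_1$, where $\vartheta=1/(16N^3)$.

\begin{lemma}\label{lem:f}
\begin{enumerate}
\item[(i)] There are weights $g_{aa'}\ge0$ on the free pairs, with $\sum_{a'}g_{aa'}\le4$ for each $a$, such that
\[
f(X)=-|X\setminus\{z_0\}|-2\,\pa(X)+\sum_{\text{free }\{a,a'\}\subseteq X}g_{aa'} .
\]
\item[(ii)] $f(X)=0$ for every ideal $X$.
\item[(iii)] In a no-instance, $f(X)\le-\vartheta/(4N)$ for every other $X$.
\item[(iv)] In a yes-instance, $f(X)\ge\vartheta/2$ for some $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cubic terms in the second line of $f_0$ cancel, and that line equals
\[
-\sum_lu_l-\sum_vx'_v-2\sum_vx_vx'_v+\eta\sum_v(2x_v+3x'_v).
\]
So $f_0$ has the form in (i), with weight sums at most $3+1/N$. The polynomial $\vartheta f_1$ involves only free pairs, and the absolute values of its coefficients sum to $8|E|\vartheta\le1/(4N)$. Its negative coefficients are on pairs whose weight in $f_0$ is at least $1/N$. This proves (i).

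Each of the five terms of $f_0$ is a non-positive multiple of $1/(2N)$, and all of them vanish on ideals. If $f_0(X)\ne0$, then $f(X)\le-1/(4N)$. If $f_0(X)=0$, there are four cases.
\begin{itemize}
\item $\eta=0$. Then all $x'_v$ are $0$, $X$ is an ideal, and $f_1=0$.
\item $\eta>0$ and $w=1$. Then $X$ contains all $x_v$ and $z_0,\dots,z_N$. Moreover, $\eta=1$ or all $x'_v$ are $0$. So $X$ is an ideal, and $f_1=(1-\eta)\sum_{(v,v')}x'_{v'}=0$.
\item $0<\eta<1$ and $w=0$. Then all $x'_v$ are $0$, all $x_v$ are $1$, and $z_0=1$. So $f_1=-K\eta\le-1/(4N)$.
\item $\eta=1$ and $w=0$. Then $S=\{v\mid x_v=0\}$ and $S'=\{v\mid x'_v=0\}$ are disjoint. We have $f_1\le\sum_{(v,v')}(1-x_v)(1-x'_{v'})-K$, with equality if $z_0=1$. The sum counts the edges between $S$ and $S'$.
\end{itemize}
Ideals fall under the first two cases, which gives (ii). In a no-instance the last case has $f_1\le-1/2$, which gives (iii). For (iv), use the last case with $z_0=\dots=z_N=1$ and a maximum cut $(S,S')$. \qed
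\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}(a)]
Let $\kappa=1+|T_{ji}|$, $L=N^{15}$, $M=L^2$ and $\delta=t^3/L$. For a pair in $A$, let $e_{aa'}=|\{a,a'\}\setminus\{z_0\}|$. The targets are
\[
s(a,a')=\frac{|\lambda|}2\big(\kappa g_{aa'}+(\kappa-1)e_{aa'}\big)+\delta .
\]
Let $\tau=|\lambda|/\gamma\le1/15$. Take $\omega=(\kappa-1)\varphi(\tau)$, $\pi_{z_0}=\varphi(\tau/2)/\varphi(\tau)$, and $\pi_a=1$ for $a\ne z_0$. Then $0\le\Delta(a,a')\le2\tau g_{aa'}+2\delta/\gamma$. So $2\omega+\sum_{a'}\Delta(a,a')\le12\tau+o(1)\le0.9$, and Lemma~\ref{lem:tags} applies. The number of requirements is $n=O(N^{31})$.

Now add the following constraints:
\begin{itemize}
\item $\{b,z_0\}$, and $\{h,r\}$ for each $r\in A\cup\{b\}$;
\item $\{h,z_0\}\cup Z$, for $L$ distinct non-empty sets $Z\subseteq\{u_1,\dots,u_{2N}\}$.
\end{itemize}
This changes each relevance inside $A$ by $O(1/L)$. The relevances between $h$ and $A\cup\{b\}$, and between $b$ and $z_0$, are positive and $O(1/L)$. All other requirements are irrelevant to $b$. So $(*)$ holds. Also,
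\begin{equation}\label{eq:start}
2\sigma(h,z_0)>\gamma/L\ge\sigma(h,b),
\end{equation}
since $h$ and $z_0$ share more than $L$ constraints out of fewer than $2M$.

{\em Utilities.} Let $D$ be $X\cup\{b\}$ or $X\cup\{b,h\}$ with $X\subseteq A$, and let $t'=|X\setminus\{z_0\}|$. The function $\psi$ is $1$-Lipschitz and equals $(\kappa-1)x$ for $x\le0$. So by \eqref{eq:nu},
\[
\nu(D)=\lambda t'+2\lambda\,\pa(X)+2\sum_{\text{free }\{a,a'\}\subseteq X}s(a,a')+(\kappa-1)\lambda|X|t'+O(t^2/L).
\]
We have $|X|t'=t'+2\,\pa(X)+\sum e_{aa'}$, with the sum over the free pairs in $X$. Lemma~\ref{lem:f}(i) therefore gives
\begin{equation}\label{eq:chain}
\nu(D)=\kappa|\lambda|f(X)+2\delta\,\fr(X)+O(t^2/L).
\end{equation}
The last term is $o(\delta)$ and the middle term is $O(N^{-10})$.

Take any $n^{1/5}$-solution. Let $D$ be the coalition of $b$, and let $X=D\cap A$. We claim that $X=A$ exactly in the no-instances.

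{\em No-instances.} Here $f\le0$ and $\nu(D)\ge0$. By \eqref{eq:chain} and Lemma~\ref{lem:struct}(i), $D$ has no tags. By Lemma~\ref{lem:f}(iii), $X$ is an ideal. Suppose that $X\ne A$.

If $h\notin D$, then by Lemma~\ref{lem:struct}(ii) the union of $D$ and the coalition of $h$ is $A\cup\{b,h\}$. Since $\fr(A)>\fr(X)$, this union has utility at least $\nu(D)+\delta$. The coalition of $h$ has utility $O(t/L)<\delta$. This contradicts expansion-freedom.

If $h\in D$, choose $a\notin X$ such that $X\cup\{a\}$ is an ideal. By Lemma~\ref{lem:struct}(ii), $\{a\}$ is a coalition. If $X\ne\varnothing$, then $\{z_0,a\}$ is a new free pair, so $\nu(D\cup\{a\})>\nu(D)$ by \eqref{eq:chain}. If $X=\varnothing$, then $a=z_0$. From \eqref{eq:nu}, $\psi(x)\ge-|x|$ and \eqref{eq:start} we get
\[
\nu(\{b,h,z_0\})\ge2\sigma(h,z_0)>\sigma(h,b)=\nu(D).
\]
Either way, expansion-freedom fails.

{\em Yes-instances.} Suppose that $X=A$. Then $\nu(D)=O(N^{-10})$ by \eqref{eq:chain} and Lemma~\ref{lem:struct}(i). By Lemma~\ref{lem:f}(iv), $D$ has a part of utility $\Omega(N^{-3})$. The ratio is $\Omega(N^7)$, while $n^{1/5}=O(N^{6.2})$. This contradicts cohesion. \qed
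\end{proof}

\subsection{One-Way Enhancement}
For large $|\lambda|$ the targets above violate the hypothesis of Lemma~\ref{lem:tags}. We use nearly uniform targets instead, and let $h$ collect $A$ before it merges with $b$.

\begin{proof}[of Theorem~\ref{thm:hard}(b)]
Here $\psi=0$. Let $B$ be minus the adjacency matrix of the graph, and let $K'=4K-2|E|\in[2,N^2]$. A sign vector $y$ whose cut has $e$ edges satisfies $y^\top By=4e-2|E|$. So in a yes-instance some sign vector $y^*$ has value at least $K'+2$. In a no-instance, rounding shows that $y^\top By\le K'-2$ on all of $[-1,1]^N$.

Let $A$ consist of $P=N^{30}$ pairs of partners and $P_0=N^{27}$ unpaired scenarios. Divide the pairs equally into $N$ groups, and write $\bar a$ for the group of $a$. Give the two members of each pair opposite signs $\chi_a=\pm1$. Let $d_a=2$ for paired $a$ and $d_a=1$ otherwise. Put
\[
V=\sum_ad_a=4P+P_0,\qquad\vartheta=\frac{P_0}{VK'}\in\Big[\frac1{5N^5},\frac1{8N^3}\Big].
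\]
The targets are
\[
s(a,a')=|\lambda|\left(\Big(1+\frac{10}V\Big)\frac{d_ad_{a'}}V+\frac{\vartheta N^2}P\,\chi_a\chi_{a'}B_{\bar a\bar a'}\right),
\]
where the second term is present only if both scenarios are paired. With $\pi_a=d_a/2$ we have
\[
\varphi(s(a,a')/\gamma)=\frac{8|\lambda|}{\gamma V}\,\pi_a\pi_{a'}\,(1+O(1/N)).
\]
Let $\omega$ be the minimum of $\varphi(s(a,a')/\gamma)/(\pi_a\pi_{a'})$ over the free pairs. Then $\omega=O(1/P)$ and $0\le\Delta(a,a')=O(1/(NP))$. So Lemma~\ref{lem:tags} applies with $M=10^6t^3$, and $n=O(N^{120})$.

Add the constraints $\{h,a\}$ for $a\in A$. Relevances inside $A$ change by $O(1/M)$, we have $0<\sigma(h,a)\le1/M$, and $b$ is irrelevant to everything. So $(*)$ holds. Adding $h$ to a set $X\cup\{b\}$ with $X\subseteq A$ changes its utility by $\lambda+o(1)$.

{\em Utilities.} For $X\subseteq A$, let $r$ be the number of partner pairs with exactly one member in $X$, and put
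\[
v=\frac1V\sum_{a\in X}d_a,\qquad\bar v=\min\{v,1-v\},\qquad y_l=\frac NP\sum_{a\in X,\ \bar a=l}\chi_a\in[-1,1].
\]
Then $r\le P$ and $r\le V\bar v/2$, and $|X|+2\,\pa(X)=Vv-r$. The sum of $d_ad_{a'}$ over the ordered free pairs in $X$ lies between $(Vv)^2-4V$ and $(Vv)^2$. Hence \eqref{eq:nu} gives
\begin{equation}\label{eq:main}
\nu(X\cup\{b\})/|\lambda|=r-V\bar v(1-\bar v)+\vartheta P\,y^\top By+\mathrm{err}(X),
\end{equation}
where $|\mathrm{err}(X)|\le11$ and $\mathrm{err}(A)\ge5$. In particular, $\nu(A\cup\{b\})\ge5|\lambda|$.

Take any $n^{1/5}$-solution. Let $D$ be the coalition of $b$, and let $X=D\cap A$. Tags and $h$ only lower the utility, so $\nu(X\cup\{b\})\ge\nu(D)\ge0$. We claim that $v\ge3/4$ exactly in the no-instances.

Since $\sum_l|y_l|\le Nr/P$, we have $\vartheta P\,y^\top By\le\vartheta N^2r\le r/4$. So if $\bar v\le1/4$, then \eqref{eq:main} is at most
\[
\tfrac58V\bar v-\tfrac34V\bar v+11=11-V\bar v/8 .
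\]
In that event $V\bar v\le88$ and $\nu(D)\le11|\lambda|$. We now consider three cases.

{\em Case $v\le1/4$.} Then $|X|\le88$. All targets are $O(1/P)$, so $\nu(X\cup\{b\})\le\lambda|X|+o(1)$. This forces $X=\varnothing$ and then $D=\{b\}$. By Lemma~\ref{lem:struct}(ii), $A\cup\{h\}$ is a coalition, and its utility is $o(1)$. Its union with $D$ has utility at least $4|\lambda|-o(1)$. So this case cannot occur.

{\em Case $1/4<v<3/4$.} Let $v_0=2P/V\in(1/4,1/2)$. We show that
\[
V\bar v(1-\bar v)-r\ \ge\ P-4P^2/V\ =\ \vartheta PK'.
\]
If $\bar v\ge v_0$, the left side is at least $Vv_0(1-v_0)-P$. If $1/4<\bar v\le v_0$, it is at least $V\bar v(\frac12-\bar v)\ge Vv_0(\frac12-v_0)$. Both bounds equal $P-4P^2/V$. In a no-instance, \eqref{eq:main} would thus be at most $11-2\vartheta P<0$. So we have a yes-instance.

{\em Case $v\ge3/4$.} Then $|A\setminus X|\le88$. Suppose that we have a yes-instance. Let $X^*$ consist of the paired $a$ with $\chi_a=y^*_{\bar a}$. This set has $r=P$, $\bar v=2P/V$ and $y=y^*$. So \eqref{eq:main} gives $\nu(X^*\cup\{b\})\ge|\lambda|(2\vartheta P-11)$. Deleting one element of $A$ changes this utility by $O(1)$. Thus the part $(X^*\cap X)\cup\{b\}$ of $D$ has utility $\Omega(N^{25})$. But $\nu(D)\le11|\lambda|$ and $n^{1/5}=O(N^{24})$, which contradicts cohesion. So we have a no-instance. \qed
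\end{proof}

\section{Related Work}\label{sec:related}
The game, its solution concept and $k$-cohesion are due to Liu and Wei \cite{LW}. The merging loop in Procedure~\ref{prc:main} is taken from their algorithm. Their hardness result concerns solutions with a coalition of prescribed utility, and does not address approximation.

With only functional requirements, the utility is that of the graph games of Deng and Papadimitriou \cite{DP}. All members of a coalition receive the same payoff, so a decomposition game is also a hedonic game with the common ranking property \cite{FS,CK}. Apt and Witzel \cite{AW} study coalition formation by merges and splits in general terms. Fanelli, Monaco and Moscardelli \cite{FMM} relax core stability in fractional hedonic games, both by group size and by improvement factor. Caskurlu, Kizilkaya and Ozen \cite{CKO} study approximate core stability in hedonic expertise games.

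The closest algorithmic work is by Bullinger et al.\ \cite{BCMSZ}. They show that welfare in symmetric additively separable hedonic games is NP-hard to approximate within $n^{1-\varepsilon}$. They also use the algorithm of Charikar and Wirth \cite{CW} to obtain an $O(\log n)$-approximation when the total weight is non-negative. Lemma~\ref{lem:bind}(i) uses the same observation inside a single coalition. The expander mixing lemma \cite{AC} and pairwise independent families \cite{CWe} used in our constructions are standard. We are not aware of earlier versions of the convergence argument in Theorem~\ref{thm:alg}, the converse in Theorem~\ref{thm:qp}, or the dichotomy.

\section{Conclusion and Future Work}\label{sec:concl}
For a fixed tradeoff matrix without enhancement, an expansion-free decomposition that is cohesive within a logarithmic factor can be found efficiently. Improving the order of this factor amounts to improving it for $\QP$. An enhancement makes even the factor $n^{1/5}$ NP-hard, if it is one-way or the penalty is small. Some questions remain.
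\begin{itemize}
\item Theorem~\ref{thm:hard} does not cover $|\lambda|>\gamma/15$ when every enhancement is matched by a non-zero effect in the opposite direction. In this case we only have the lower bound of Section~\ref{sec:qp}.
\item We have not optimised the exponent $1/5$, and we do not know whether the factor in Theorem~\ref{thm:alg} must grow with $m$.
\item For general signed graphs with weights written in binary, our bound on the number of rounds is only pseudo-polynomial. Can an $O(\log n)$-solution still be found in polynomial time?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AC} Alon, N., Chung, F.R.K.: Explicit construction of linear sized tolerant networks. Discrete Mathematics 72 (1988)
\bibitem{AW} Apt, K.R., Witzel, A.: A generic approach to coalition formation. International Game Theory Review 11(3) (2009)
\bibitem{ABHKS} Arora, S., Berger, E., Hazan, E., Kindler, G., Safra, M.: On non-approximability for quadratic programs. In: Proc.\ FOCS (2005)
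\bibitem{BCMSZ} Bullinger, M., Chatziafratis, V., Methuku, A., Shahkar, P., Zeng, J.A.: Welfare approximation in additively separable hedonic games. arXiv:2503.06017
\bibitem{CWe} Carter, J.L., Wegman, M.N.: Universal classes of hash functions. Journal of Computer and System Sciences 18(2) (1979)
\bibitem{CK} Caskurlu, B., Kizilkaya, F.E.: On hedonic games with common ranking property. arXiv:2205.11939
\bibitem{CKO} Caskurlu, B., Kizilkaya, F.E., Ozen, B.: Hedonic expertise games. arXiv:2011.01778
\bibitem{CW} Charikar, M., Wirth, A.: Maximizing quadratic programs: extending Grothendieck's inequality. In: Proc.\ FOCS (2004)
\bibitem{DP} Deng, X., Papadimitriou, C.H.: On the complexity of cooperative solution concepts. Mathematics of Operations Research 19(2) (1994)
\bibitem{FMM} Fanelli, A., Monaco, G., Moscardelli, L.: Relaxed core stability in fractional hedonic games. In: Proc.\ IJCAI (2021)
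\bibitem{FS} Farrell, J., Scotchmer, S.: Partnerships. Quarterly Journal of Economics 103(2) (1988)
\bibitem{GJS} Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoretical Computer Science 1(3) (1976)
\bibitem{LW} Liu, J., Wei, Z.: A game of attribute decomposition for software architecture design. arXiv:1508.02812 (2015)
\end{thebibliography}

\end{document}
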